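# ABOUT LINEAR RIGHT INVERSES OF METRICALLY REGULAR MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Rademacher type theorem is established for multifunctions without convexity, finiteness or semialgebraicity assumptions. Let $F$ be a closed-graph multifunction from a separable 2-uniformly convex Banach space to $\mathbb R^m$. It is shown that, for almost every $y$ and a generic point $x$ among the solutions of $y\in F(x)$ at which $F$ is metrically regular, $F$ has linear right inverses up to first order along a sequence of scales. In Hilbert spaces their norms do not exceed the modulus of regularity. As a consequence, uniformly regular collections of closed sets in $\mathbb R^d$ have transversal linear subspaces in their tangent cones at nearby points. Examples show that "generic point" cannot be replaced by "every point", that the sequence of scales cannot be replaced by all scales, and that the theorem fails in $\ell_p$ for $2<p<\infty$.

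*Mathematics Subject Classification*: Primary: 49J53; Secondary: 26E25, 46B20, 54C65.

*Key words and phrases*: Metric regularity, Multifunction, Right inverse, Rademacher theorem, Transversality, Uniform convexity.

## 1. INTRODUCTION

The paper studies the linear structure of metrically regular multifunctions and uniformly regular collections of sets.

In classical analysis regularity has a linear source. By the Lyusternik–Graves theorem, a smooth mapping between Hilbert spaces is metrically regular exactly when its derivative has a bounded linear right inverse. Smooth manifolds form a regular collection exactly when their tangent spaces are transversal. Variational analysis has kept the metric estimates and dropped the linear objects, see [15]. In the scheme of Kruger [17], uniform regularity of an arbitrary closed object is measured by a primal constant $\hat\theta$, which in Asplund spaces equals a dual constant defined by normal cones. It is natural to ask whether the linear source is still there.

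The known derivative criteria do not answer this question. In finite dimensions, the Aubin criterion [11] provides a bounded right inverse of the graphical derivative, but only a positively homogeneous one. Since metric regularity of $F$ is a Lipschitz property of $F^{-1}$, what is needed is a Rademacher theorem for multifunctions. Such results are available for multifunctions of one variable [14], for those with convex values [1, 7], for $Q$-valued functions [9], and in the semialgebraic case [6]. In these settings one can find Lipschitz selections, at least on sets of positive measure. Theorem 4 below shows that in general there are none.

The main result, Theorem 1, says that linear right inverses nevertheless exist. To see them one has to use a distinction made in [17] for stationarity: an estimate can be required at all small scales, as in property (IS2) of that paper, or along a sequence of scales, as in (IS1). For closed-graph multifunctions from a separable 2-uniformly convex space to $\mathbb R^m$, the sequential version holds for almost every right-hand side at a generic regular solution. The all-scales version fails already in the plane.

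Theorem 1 is derived from a uniform statement, Theorem 2. For single-valued mappings the latter is a case of the affine approximation theorem of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3], which holds for all superreflexive target spaces. For multifunctions the range of validity is different: in $\ell_p$ and $L_p$, $1<p<\infty$, the result holds if and only if $p\le 2$.

The proof magnifies the graph near normals which almost realize the constant of regularity. The exact equality of the primal and dual constants from [17] forces the limit to contain a line. The lines parallel to it in a supporting hyperplane turn out to form a Lipschitz multifunction of one variable fewer. Working where a Lipschitz constant is almost attained is a familiar device [3, 10, 20], and the passage from a line to a product follows the pattern of the Cheeger–Gromoll theorem [5]. Splitting of tangents was obtained in [8] from measures carried by families of curves. No such measure is assumed here.

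Section 2 is devoted to multifunctions and Section 3 to collections of sets. Section 4 contains three examples which mark the limits of Theorem 1.

All spaces are real. $B_r(x)$ is the closed ball with centre $x$ and radius $r$. Finite dimensional spaces carry the Euclidean norm $|\cdot|$, and the same symbol denotes Lebesgue measure. A property holds at a *generic* point of a Baire space if it holds on a dense $G_\delta$ subset. A set $N\subset\mathbb R^m$ is *porous* if for each $y\in N$ there is a $\delta>0$ such that, for all small $r$, the ball $B_r(y)$ contains a ball of radius $\delta r$ missing $N$. Countable unions of porous sets are called *$\sigma$-porous*. They have measure zero by the Lebesgue density theorem.

## 2. MULTIFUNCTIONS

### 2.1. Regularity and linear inverses

Let $F:X\rightrightarrows Y$ be a closed-graph multifunction between Banach spaces and $(x,y)\in\operatorname{gph}F$. The constant $\hat\theta[F](x,y)$ is the supremum of all $\alpha>0$ for which there is a $\delta>0$ such that
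$$B_{\alpha\rho}(y')\subset F(B_\rho(x'))\quad\text{for all }\rho\in(0,\delta),\ (x',y')\in\operatorname{gph}F\cap B_\delta(x,y).$$
It is zero if there is no such $\alpha$. Metric regularity means $\hat\theta>0$, and $1/\hat\theta$ is its modulus. The sets
$$R=\{(x,y)\in\operatorname{gph}F\mid\hat\theta[F](x,y)>0\},\qquad R_\kappa=\{(x,y)\in\operatorname{gph}F\mid\hat\theta[F](x,y)>1/\kappa\}$$
are relatively open in the graph. Their sections at $y$ are denoted by $R(y)$ and $R_\kappa(y)$.

We need the following result [17, Theorem 6 (vii)], where $N(\cdot|\cdot)$ is the Fréchet normal cone. If $X$ and $Y$ are Asplund, then
$$\hat\theta[F](x,y)=\lim_{\delta\downarrow0}\inf\big\{\|x^*\|\ \big|\ (x^*,y^*)\in N(z|\operatorname{gph}F),\ z\in\operatorname{gph}F\cap B_\delta(x,y),\ \|y^*\|=1\big\}.\tag{1}$$

Two properties can qualify for the existence of a linear right inverse at $(x,y)$.

**Linear inverses.**

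(LI1) (with bound $\kappa$) There exist numbers $\rho_k\downarrow0$ and linear operators $A_k:Y\to X$ with $\|A_k\|\le\kappa$ such that
$$d\big(x+\rho_kA_kv,\,F^{-1}(y+\rho_kv)\big)=o(\rho_k)\quad\text{for every }v\in Y.$$

(LI2) There exists a bounded linear operator $A:Y\to X$ such that $d(x+Av,F^{-1}(y+v))=o(\|v\|)$ as $v\to0$.

Near a point of $R$ the function $(x',y')\mapsto d(x',F^{-1}(y'))$ is Lipschitz. At such a point the estimate in (LI1) is therefore uniform on compact sets of $v$.

The space $X$ is *2-uniformly convex with constant* $K\ge1$ if
$$\|a+b\|^2+\|a-b\|^2\ge2\|a\|^2+2K^{-2}\|b\|^2\quad\text{for all }a,b\in X.\tag{2}$$
Such a space is reflexive, hence Asplund. The case $K=1$ is that of Hilbert spaces. For $1<p\le2$, the spaces $\ell_p$ and $L_p$ satisfy (2) with $K=(p-1)^{-1/2}$ [2]. Put
$$c(m,1)=1,\qquad c(m,K)=(2K)^{m-1}\quad\text{for }K>1.$$

**Theorem 1.** *Let $X$ be a separable Banach space satisfying (2), and let $F:X\rightrightarrows\mathbb R^m$ have closed graph. Then there is a $\sigma$-porous set $N\subset\mathbb R^m$ such that, for every $y\notin N$ and a generic $x\in R(y)$, property (LI1) holds at $(x,y)$ with bound $c(m,K)/\hat\theta[F](x,y)$.*

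In Hilbert spaces the bound is $1/\hat\theta$, and it cannot be improved even for linear surjections. In finite dimensions one can pass to a convergent subsequence of $(A_k)$ and thus use a single operator. Recall that the graph of the graphical derivative $DF(x,y)$ is the contingent cone to $\operatorname{gph}F$ at $(x,y)$.

**Corollary 1.1.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph. For almost every $y$ and a generic $x\in R(y)$ there is a linear operator $A$ such that $\|A\|\le1/\hat\theta[F](x,y)$ and $v\in DF(x,y)(Av)$ for all $v\in\mathbb R^m$.*

Theorem 1 is proved in Subsection 2.4.

### 2.2. Lipschitz multifunctions and their limits

It is convenient to work with $G=F^{-1}$. A multifunction $G$ is called *$L$-Lipschitz* if its values are nonempty and closed, and $d(x,G(y'))\le L|y-y'|$ whenever $x\in G(y)$. Its graph is then closed. The next lemma is standard.

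**Lemma 1.** *Let $Q\subset\mathbb R^m$ be closed and convex, and let $G:Q\rightrightarrows X$ have nonempty closed graph. Suppose that for each $x\in G(y)$ and all $v\in Q$ close enough to $y$ there is a $u\in G(v)$ with $\|u-x\|\le L|v-y|$. Then $G$ is $L$-Lipschitz.*

*Proof.* Fix $x\in G(y)$ and $y'\in Q$. Order the part of the graph over $[y,y']$ by writing $(v,u)\preceq(v',u')$ if $v'\in[v,y']$ and $\|u'-u\|\le L|v'-v|$. By completeness every chain has an upper bound, so there is a maximal element $(v,u)\succeq(y,x)$. The assumption forces $v=y'$. ■

For $G:\mathbb R^m\rightrightarrows X$ and a linear operator $A:\mathbb R^m\to X$ put
$$\Delta_\rho[G](y,x,A)=\sup_{|v|\le\rho}d(x+Av,G(y+v)).$$
We say that $G$ has *property* $(\mathrm A_\kappa)$ if
$$\inf\big\{\Delta_\rho[G](y,x,A)/\rho\ \big|\ y\in\mathbb R^m,\ x\in X,\ \rho>0,\ \|A\|\le\kappa\big\}=0.$$
This property is not affected by translations and dilations of the graph.

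Limits will be taken in ultraproducts [13]. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let Banach spaces $X_n$ satisfy (2) with a common constant. Their ultraproduct $X_{\mathcal U}$, whose elements are denoted by $[x_n]$, satisfies (2) too. Let $G_n:\mathbb R^m\rightrightarrows X_n$ be such that $0\in G_n(0)$ and
$$d(x,G_n(y'))\le|y-y'|\quad\text{whenever }x\in G_n(y),\ \|x\|\le n,\ |y|\le n,\ |y'|\le n.\tag{3}$$
Define the *limit* of the sequence $(G_n)$ by
$$G_{\mathcal U}(y)=\{[x_n]\mid\lim\nolimits_{\mathcal U}d(x_n,G_n(y))=0\}.$$
A function $\varphi$ on $X_{\mathcal U}$ is called *internal* if $\varphi([x_n])=\lim_{\mathcal U}\varphi_n(x_n)$ for some equi-Lipschitz functions $\varphi_n$ on $X_n$.

**Lemma 2.**

(i) *$G_{\mathcal U}$ is 1-Lipschitz, and $d([x_n],G_{\mathcal U}(y))=\lim_{\mathcal U}d(x_n,G_n(y))$.*

(ii) *For each linear $A:\mathbb R^m\to X_{\mathcal U}$ there are linear $A_n:\mathbb R^m\to X_n$ with $\|A_n\|\le\|A\|$ such that*
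$$\Delta_\rho[G_{\mathcal U}](y,[x_n],A)=\lim\nolimits_{\mathcal U}\Delta_\rho[G_n](y,x_n,A_n).$$

(iii) *Let $\varphi^1,\varphi^2,\dots$ be internal, and let $(\xi_j)$ be a bounded sequence in $X_{\mathcal U}$ with $\limsup_j\varphi^i(\xi_j)\le0$ for each $i$. Then there is a $\xi\in X_{\mathcal U}$ with $\varphi^i(\xi)\le0$ for all $i$.*

*Proof.* (i) By (3), on any bounded set of pairs $(y,x)$ and for large $n$, the functions $d(x,G_n(y))$ are uniformly bounded and 1-Lipschitz in each variable. Choosing almost nearest points gives the formula. The formula implies that $G_{\mathcal U}$ is 1-Lipschitz.

(ii) Define $A_n$ by choosing representatives of the images of a basis. Then $\lim_{\mathcal U}\|A_n\|=\|A\|$, and rescaling gives $\|A_n\|\le\|A\|$ without changing the limit. The functions $v\mapsto d(x_n+A_nv,G_n(y+v))$ are equi-Lipschitz on $B_\rho(0)$ for large $n$. Their pointwise convergence, given by (i), is therefore uniform.

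(iii) This is the usual saturation property. Passing to a subsequence, assume that $\varphi^i(\xi_j)<1/j$ for $i\le j$. Take uniformly bounded representatives $\xi_j=[\xi_{j,n}]$. The sets
$$W_j=\{n\ge j\mid\varphi^i_n(\xi_{j,n})<1/j\text{ for }i\le j\}$$
belong to $\mathcal U$. Let $j(n)$ be the largest $j$ with $n\in W_j$, or $1$ if there is none. Then $\xi=[\xi_{j(n),n}]$ is as required. ■

### 2.3. Splitting

The next proposition is the core of the paper.

**Proposition 1.** *If $X$ satisfies (2), then every $L$-Lipschitz multifunction $G:\mathbb R^m\rightrightarrows X$ has property $(\mathrm A_\kappa)$ with $\kappa=c(m,K)L$.*

*Proof.* We use induction on $m$, simultaneously for all spaces satisfying (2). We can assume that $L$ is the least Lipschitz constant of $G$. If $L=0$, then $G$ is constant and $A=0$ works. Otherwise, dividing $G$ by $L$, we assume $L=1$.

*Step 1. A limit lying in a critical half-space.* Put $F=G^{-1}$. Suppose that for some $\alpha>1$ every Fréchet normal $(x^*,y^*)$ to $\operatorname{gph}F$ with $|y^*|=1$ satisfies $\|x^*\|\ge\alpha$. By (1), $\hat\theta[F]\ge\alpha$ on the whole graph. By Lemma 1, $G$ is then Lipschitz with a constant less than 1, which is impossible.

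Hence there are points $(x_n,y_n)\in\operatorname{gph}F$ and normals $(x_n^*,y_n^*)$ at them with $|y_n^*|=1$ and $\|x_n^*\|\le1+1/n$. Choose $\rho_n>0$ such that
$$\langle x_n^*,x-x_n\rangle+\langle y_n^*,y-y_n\rangle\le\rho_n/n\quad\text{on }\operatorname{gph}F\cap B_{n\rho_n}(x_n,y_n).$$
Let $G'$ be the limit of the multifunctions $v\mapsto(G(y_n+\rho_nv)-x_n)/\rho_n$. Put $e=\lim_{\mathcal U}y_n^*$, and let $x^*$ be the functional on the ultrapower defined by the sequence $(-x_n^*)$. Then $|e|=1$, $\|x^*\|\le1$, $0\in G'(0)$, and
$$z(y,x):=\langle x^*,x\rangle-\langle e,y\rangle\ge0\quad\text{whenever }x\in G'(y).\tag{4}$$
Since $d(0,G'(e))\le1$, it follows that $\|x^*\|=1$. By reflexivity there is a unit vector $\nu$ with $\langle x^*,\nu\rangle=1$.

*Step 2. The basic estimate.* For $\Phi=\|\cdot\|^2$, inequality (2) gives
$$\Phi(a+h)-\Phi(a)\ge2\big(\Phi(a+h/2)-\Phi(a)\big)+K^{-2}\|h\|^2/2.$$
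Take $a=T\nu$ with $T>0$, iterate, and use $\Phi(a+b)-\Phi(a)\ge2T\langle x^*,b\rangle$. This yields
$$\|T\nu+h\|^2\ge T^2+2T\langle x^*,h\rangle+K^{-2}\|h\|^2.\tag{5}$$

Let $x\in G'(y)$, $\sigma\in e^\perp$, $\eta>0$, and $y'=y+Te+\sigma$. There is an $x'\in G'(y')$ with $\|x'-x\|^2\le T^2+|\sigma|^2+\eta$. For $h=x'-x-T\nu$ we have $\langle x^*,h\rangle=z(y',x')-z(y,x)$. The terms $T^2$ cancel in (5), and we obtain
$$2Tz(y',x')+K^{-2}\|x'-x-T\nu\|^2\le|\sigma|^2+\eta+2Tz(y,x).\tag{6}$$
This cancellation is where the exact equality (1) is needed. Taking $\sigma=0$ and using (4), we get
$$d\big(x+T\nu,G'(y+Te)\big)^2\le2K^2T\,z(y,x).\tag{7}$$

*Step 3. A limit containing a line.* By (7), $t\nu\in G'(te)$ for all $t\ge0$. Let $G''$ be the limit of the multifunctions $v\mapsto G'(ne+v)-n\nu$. Extend $x^*$ and $\nu$ to the new ultrapower by constant sequences. Then $G''$ is 1-Lipschitz and satisfies (4), hence also (6) and (7). In addition, $t\nu\in G''(te)$ for all $t\in\mathbb R$.

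By Lemma 2 (ii), applied twice, it suffices to prove that $G''$ has property $(\mathrm A_\kappa)$. If $m=1$, this is now obvious with $\kappa=1$. Let $m>1$.

*Step 4. The parallel lines form a Lipschitz multifunction.* For $s\in e^\perp$ put
$$H(s)=\{\xi\in\ker x^*\mid\xi+t\nu\in G''(s+te)\text{ for all }t\in\mathbb R\}.$$
These sets are closed, and $0\in H(0)$. We claim that $H$ is $K$-Lipschitz.

Let $\xi\in H(s)$, $\sigma\in e^\perp$, and $j\in\mathbb N$. Apply (6) with
$$y=s-(j+j^2)e,\qquad x=\xi-(j+j^2)\nu,\qquad T=j^2,\qquad\eta=1/j.$$
Here $z(y,x)=0$. Writing $x'=\xi_j-j\nu$, we obtain
$$\xi_j-j\nu\in G''(s+\sigma-je),\qquad\|\xi_j-\xi\|^2\le K^2(|\sigma|^2+1/j),\qquad0\le\langle x^*,\xi_j\rangle\le\frac{|\sigma|^2+1}{2j^2}.$$
For fixed $t$ and $j>-t$, estimate (7) gives
$$d\big(\xi_j+t\nu,G''(s+\sigma+te)\big)^2\le2K^2(t+j)\langle x^*,\xi_j\rangle\to0\quad\text{as }j\to\infty.$$
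Apply Lemma 2 (iii) to the internal functions
$$\|\cdot-\xi\|-K|\sigma|,\qquad|\langle x^*,\cdot\rangle|,\qquad d(\cdot+t\nu,G''(s+\sigma+te))\quad(t\in\mathbb Q).$$
Since the graph of $G''$ is closed, the resulting point belongs to $H(s+\sigma)$. Its distance from $\xi$ is at most $K|\sigma|$. The claim is proved.

*Step 5. Induction.* By the induction hypothesis, $H:e^\perp\rightrightarrows\ker x^*$ has property $(\mathrm A_{\kappa'})$ with $\kappa'=Kc(m-1,K)$. Given $A':e^\perp\to\ker x^*$ with $\|A'\|\le\kappa'$, put $A(te+\sigma)=t\nu+A'\sigma$. The definition of $H$ implies
$$\Delta_\rho[G''](s,\xi,A)\le\Delta_\rho[H](s,\xi,A').$$
If $K=1$, then $\nu$ is orthogonal to $\ker x^*$, and $\|A\|\le1$. Otherwise $\|A\|\le1+\kappa'\le c(m,K)$. ■

### 2.4. Uniform approximation and generic points

**Theorem 2.** *For any $m\in\mathbb N$, $K\ge1$, and $\varepsilon>0$ there is a $\delta>0$ with the following property. Let $X$ satisfy (2), $G:\mathbb R^m\rightrightarrows X$, $x_0\in G(y_0)$, $L>0$, $r>0$, and*
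$$d(x,G(y'))\le L|y-y'|\quad\text{for all }y,y'\in B_r(y_0),\ x\in G(y)\cap B_{Lr}(x_0).$$
*Then there exist a ball $B_\rho(y_1)\subset B_r(y_0)$ with $\rho\ge\delta r$, a point $x_1\in B_{Lr}(x_0)$, and a linear operator $A$ with $\|A\|\le c(m,K)L$ such that*
$$\Delta_\rho[G](y_1,x_1,A)\le\varepsilon L\rho.$$

*Proof.* Otherwise there are counterexamples $G_n$ for $\delta=n^{-2}$. After translating and rescaling both variables, we can assume $x_0=0$, $y_0=0$, $L=1$, and $r=n$. Then (3) holds.

By Proposition 1, $\Delta_\rho[G_{\mathcal U}](y_1,[x_n],A)<\varepsilon\rho$ for some $y_1$, $[x_n]$, $\rho$, and $A$ with $\|A\|\le c(m,K)$. By Lemma 2 (ii), $\Delta_\rho[G_n](y_1,x_n,A_n)<\varepsilon\rho$ for infinitely many $n$. For large $n$ we also have $|y_1|+\rho\le n$, $\|x_n\|\le n$, and $\rho\ge1/n=\delta r$. This is a contradiction. ■

*Proof of Theorem 1.* Put $G=F^{-1}$ and $c=c(m,K)$. For rational $\kappa>0$ and $j\in\mathbb N$, let $O_{\kappa j}(y)$ be the set of all $x\in R_\kappa(y)$ for which
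$$\Delta_\rho[G](y,x,A)<\rho/j^2\quad\text{for some }\rho\in(0,1/j)\text{ and some }A\text{ with }\|A\|\le c\kappa.\tag{8}$$
This set is relatively open in $R_\kappa(y)$. For $U$ in a countable base of $X$ put
$$N_{\kappa jU}=\{y\mid R_\kappa(y)\cap U\ne\emptyset,\ O_{\kappa j}(y)\cap U=\emptyset\}.$$
We show that this set is porous.

Let $y\in N_{\kappa jU}$ and $x\in R_\kappa(y)\cap U$. For all small $r$, Theorem 2 applies at $(x,y)$ with $L=\kappa$ and $\varepsilon=1/(7\kappa j^2)$. Take the corresponding $y_1$, $x_1$, $\rho$, and $A$. For each $y'\in B_{\rho/2}(y_1)$ there is an $x'\in G(y')$ within distance $2\varepsilon\kappa\rho$ of $x_1+A(y'-y_1)$. Then
$$\Delta_{\rho/2}[G](y',x',A)\le3\varepsilon\kappa\rho<(\rho/2)/j^2.$$
Moreover, $\|x'-x\|\le(1+c+2\varepsilon)\kappa r$. Hence $x'\in O_{\kappa j}(y')\cap U$ when $r$ is small. Thus the ball $B_{\rho/2}(y_1)$, of radius at least $\delta r/2$, misses $N_{\kappa jU}$.

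Let $N$ be the union of all these sets, and let $y\notin N$. Then each set $R_\kappa(y)\setminus O_{\kappa j}(y)$ is nowhere dense in the Baire space $R(y)$. Let $x\in R(y)$ lie outside all of them. Put $\kappa_0=1/\hat\theta[F](x,y)$ and take rational numbers $\kappa_j>\kappa_0$ converging to $\kappa_0$.

For each $j$, choose $\rho$ and $A$ satisfying (8) with $\kappa=\kappa_j$. Put $\rho_j=\rho/j$ and $A_j=(\kappa_0/\kappa_j)A$. Then $\|A_j\|\le c\kappa_0$, and for $|v|\le j$,
$$\rho_j^{-1}d\big(x+\rho_jA_jv,G(y+\rho_jv)\big)\le1/j+c(\kappa_j-\kappa_0)|v|.$$
Since $\rho_j\to0$, a subsequence satisfies (LI1). ■

The Hilbert space constant does not depend on $m$. This allows an infinite dimensional range.

**Corollary 2.1.** *Let $X$ and $Y$ be Hilbert spaces, $Y$ separable, and let $F:X\rightrightarrows Y$ have closed graph. Then (LI1) holds with bound $1/\hat\theta[F](x,y)$ at a generic point $(x,y)\in R$.*

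*Proof.* Let $E_1\subset E_2\subset\dots$ be finite dimensional subspaces with dense union in $Y$, and let $P_j$ be the orthogonal projections onto them. Consider the points of $R_\kappa$ which satisfy (8) with $c=1$ and with $v$ restricted to $E_j$.

Given $(x,y)\in R_\kappa$, apply Theorem 2 to $v\mapsto F^{-1}(y+v)$ on $E_j$. As above, this produces such points arbitrarily close to $(x,y)$, with arbitrarily small $\rho$. The inequality persists at neighbouring points of the graph, because $d(\cdot,F^{-1}(\cdot))$ is Lipschitz near $(x,y)$. So these points contain an open dense subset of $R_\kappa$.

Now repeat the end of the preceding proof in the Baire space $R$, using the operators $A_jP_j$. The additional relative error is $O(\|v-P_jv\|)$, which tends to zero. ■

## 3. COLLECTIONS OF SETS

Let $\Omega_1,\dots,\Omega_n\subset\mathbb R^d$ be closed sets with a common point $\bar x$. The constant $\hat\theta[\Omega_1,\dots,\Omega_n](\bar x)$ is the supremum of all $\alpha>0$ for which there is a $\delta>0$ such that
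$$\bigcap_{i=1}^n(\Omega_i-\omega_i-a_i)\cap B_\rho(0)\ne\emptyset\quad\text{whenever }\rho\in(0,\delta),\ \omega_i\in\Omega_i\cap B_\delta(\bar x),\ |a_i|\le\alpha\rho.$$
The collection is *uniformly regular* at $\bar x$ if there is such an $\alpha$. For linear subspaces $V_i$ this is classical transversality, that is, surjectivity of the natural map $\mathbb R^d\to\prod_i\mathbb R^d/V_i$. The next theorem finds this classical case inside the general one.

**Theorem 3.** *Let $\hat\theta[\Omega_1,\dots,\Omega_n](\bar x)>\alpha>0$. There is an open neighbourhood $U$ of $\bar x$ such that, for almost all sufficiently small $a=(a_1,\dots,a_n)$, the set $U\cap\bigcap_i(\Omega_i-a_i)$ is nonempty and its generic point $x$ has the following property. There exist numbers $\rho_k\downarrow0$ and linear subspaces $V_1,\dots,V_n$ such that*

(i) *$d(x+a_i+\rho_kw,\Omega_i)=o(\rho_k)$ for all $w\in V_i$, so that $V_i$ lies in the contingent cone to $\Omega_i$ at $x+a_i$;*

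(ii) *$\hat\theta[V_1,\dots,V_n](0)\ge\alpha/\sqrt n$.*

*Proof.* Put $F(x)=\prod_i(\Omega_i-x)$. Then $F^{-1}(a)=\bigcap_i(\Omega_i-a_i)$. By [17, Theorem 8 (iii)], $\hat\theta[F](\bar x,0)$ equals the constant of the collection when $(\mathbb R^d)^n$ carries the maximum norm. Passing to the Euclidean norm makes the balls smaller and does not decrease $\hat\theta[F]$.

Hence, for a suitable $U$ and all small $a$, the set $U\cap F^{-1}(a)$ is nonempty and $\hat\theta[F](\cdot,a)>\alpha$ on it. For almost all such $a$ and a generic $x$ in this set, Theorem 1 gives (LI1) with a single operator $A$ of norm at most $1/\alpha$. Put
$$V_i=\{Av+v_i\mid v=(v_1,\dots,v_n)\in(\mathbb R^d)^n\}.$$
Then (LI1) implies (i). For every $v$ we have $Av\in\bigcap_i(V_i-v_i)$ and $|Av|\le\alpha^{-1}\sqrt n\max_i|v_i|$. This gives (ii). ■

As a consequence, the classical count of dimensions holds with integer parts. Below, $\dim_A$ is the Assouad dimension.

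**Corollary 3.1.** *If closed sets $\Omega_1,\dots,\Omega_n\subset\mathbb R^d$ are uniformly regular at some common point, then $\sum_i\lfloor\dim_A\Omega_i\rfloor\ge(n-1)d$.*

*Proof.* Transversality gives $\sum_i\operatorname{codim}V_i\le d$. By (i), a finite $\varepsilon$-separated subset of the unit ball of $V_i$ yields, for large $k$, an equally large $(\varepsilon\rho_k/2)$-separated subset of $\Omega_i$ in a ball of radius $2\rho_k$. Hence $\dim_A\Omega_i\ge\dim V_i$. ■

For instance, two closed sets in $\mathbb R^3$ of Assouad dimension less than 2 are never uniformly regular, although their dimensions can add up to almost 4.

## 4. EXAMPLES

In each example $G$ is a Lipschitz multifunction, so $F=G^{-1}$ is metrically regular at every point of its graph.

### 4.1. Exceptional solutions

The word "generic" cannot be omitted from Theorem 1.

**Example 1.** Let $\iota:[0,1]\to\mathbb R^2$ be the von Koch curve. It satisfies $|\iota(s)-\iota(s')|\ge C|s-s'|^\beta$ with $C>0$ and $\beta<1$. The multifunction
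$$G(y)=\{(\iota(s),|y-s|)\mid s\in[0,1]\}\subset\mathbb R^3$$
is 1-Lipschitz on $\mathbb R$. Let $y\in[0,1]$ and $x=(\iota(y),0)$. A point of $G(y\pm\rho)$ within distance $O(\rho)$ of $x$ has $|s-y|=o(\rho)$. Its last coordinate is therefore $\rho+o(\rho)$ for both signs. Hence (LI1) fails at $(x,y)$ for every bound and every $y\in[0,1]$.

### 4.2. Exceptional scales

Property (LI1) cannot be replaced by (LI2). Put $Q=[0,1]^2$.

**Theorem 4.** *There is a 1-Lipschitz multifunction $G:\mathbb R^2\rightrightarrows\mathbb R^2$ with compact values such that*
$$\limsup_{\rho\downarrow0}\ \inf_{x,A}\Delta_\rho[G](y,x,A)/\rho\ge1/13\quad\text{for almost all }y\in Q.\tag{9}$$
*For these $y$, property (LI2) fails at every $x\in G(y)$. Moreover, $G$ has no Lipschitz selection on any subset of $Q$ of positive measure.*

*Proof.* It suffices to construct $G$ on $Q$ and compose it with the projection onto $Q$. The compact-valued 1-Lipschitz multifunctions on $Q$ form a complete metric space under the uniform Hausdorff distance. Let $\mathcal O_k$ consist of those $G$ for which there are a $\rho\in(0,1/k)$ and a compact set $E$ such that $E+B_\rho(0)\subset Q$, $|Q\setminus E|<2^{-k}$, and
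$$\inf_{y\in E}\ \inf_{x,A}\Delta_\rho[G](y,x,A)>\rho/13.$$
This set is open. If it is dense, then (9) follows from the Baire theorem and the Borel–Cantelli lemma.

*Step 1. Approximation by sheets of rank at most one.* Multiplying a given $G$ by a number close to 1, assume that its Lipschitz constant is less than $1/\lambda$, where $1<\lambda<2$. Fix a small $\eta>0$ and take $\delta>0$ with $\lambda(\eta-2\delta)\ge\eta+2\delta$. Let $P$ be a finite $\delta$-net of $G(Q)$.

For $p\in P$, choose a piecewise affine function $a_p$ with Lipschitz constant less than $1/\lambda$ and $|a_p-d(p,G(\cdot))|\le\delta$. For $p,q\in P$ and $a_p(y)\le\eta$, let $s_{pq}(y)$ be the point of the segment $[p,q]$ at distance
$$\min\{\lambda(\eta-a_p(y)),\,|p-q|\}$$
from $p$. Each sheet $s_{pq}$ is piecewise affine, with derivatives of rank at most one and norm less than 1. Put
$$G_1(y)=\{s_{pq}(y)\mid p,q\in P,\ a_p(y)\le\eta\}.$$
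Each point of $G_1(y)$ is within $(1+\lambda)(\eta+\delta)\le6\eta$ of $G(y)$. Each point of $G(y)$ is within $\delta$ of a point $p=s_{pp}(y)\in G_1(y)$.

If $a_p(y)=\eta$, then $s_{pq}(y)=p$ for all $q$. Choose $p'\in P$ within $\delta$ of a point of $G(y)$ nearest to $p$. Then $a_{p'}(y)\le2\delta<\eta$ and $|p-p'|\le\eta+2\delta$, so $s_{p'p}(y)=p$. Thus every point of $G_1(y)$ lies on a sheet defined in a neighbourhood of $y$ in $Q$. By Lemma 1, $G_1$ is 1-Lipschitz.

*Step 2. Corrugation.* This step is in the spirit of Nash [19]. Outside finitely many lines, $G_1$ is locally a finite union of affine maps with disjoint graphs. Choose finitely many disjoint closed squares in the interior of $Q$ which miss these lines, and slightly smaller concentric closed squares whose union $E$ satisfies $|Q\setminus E|<2^{-k}$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the interiors of the larger squares and equal to 1 near $E$.

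On each larger square a sheet has the form $v\mapsto b+\langle g,v\rangle u$, where $|u|=1$ and $|g|<1$. Take unit vectors $u'\perp u$ and $e\perp g$, and add to the sheet the term
$$\tfrac r2\,\chi(v)\sin\big(\langle e,v\rangle/r\big)\,u'.$$
The derivative of the new sheet has norm at most $\max(|g|,1/2)+O(r)$. For small $r$, the resulting multifunction $G_2$ is close to $G_1$ and is 1-Lipschitz by Lemma 1.

Let $y\in E$ and $\rho=2\pi r$. Suppose that an affine map is at distance less than $r/2$ from $G_2$ throughout $B_\rho(y)$. For small $r$ the sheets are more than $r$ apart, so by connectedness the map stays this close to one sheet. The diameter of the ball in the corresponding direction $e$ contains three equally spaced points at which the sine alternates between $1$ and $-1$. The second difference of the sheet at these points has norm $2r$, whereas that of an affine map is zero. This is a contradiction. Since $r/2>\rho/13$, we have $G_2\in\mathcal O_k$ for small $r$. This proves (9).

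Finally, a Lipschitz selection on a set of positive measure extends to a Lipschitz map $s$ on $\mathbb R^2$. At a density point $y$ of the set where $s$ is differentiable, $\Delta_\rho[G](y,s(y),s'(y))=o(\rho)$. This contradicts (9). ■

In particular, $G$ has no selection of bounded variation on $Q$, because such a function agrees with a Lipschitz one on a set of positive measure [12, Section 6.6].

### 4.3. Spaces $\ell_p$ with $p>2$

Condition (2) cannot be replaced by uniform convexity.

**Theorem 5.** *Let $2<p<\infty$. There is a Lipschitz multifunction $G:\mathbb R^2\rightrightarrows\ell_p$ which has property $(\mathrm A_\kappa)$ for no $\kappa$. In particular, (LI1) fails for $G^{-1}$ at every point of the graph and with every bound.*

The values of $G$ will record the turns made by paths in the plane. The use of separate coordinates for different branches comes from embeddings of trees [4, 18]. The passage from a Carleson estimate to a pointwise bound is in the spirit of Jones [16].

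*Proof.* *Step 1. Turns of a path.* A *path* is a 1-Lipschitz map $\gamma:\mathbb R\to\mathbb R^2$ which vanishes on $(-\infty,0]$, is eventually constant, and is piecewise affine with finitely many breakpoints. The breakpoints and the values at them are required to be rational.

For a dyadic interval $J=[i2^k,(i+1)2^k)$, $i,k\in\mathbb Z$, let $J^-$ and $J^+$ be its left and right neighbours of the same length. Let $\delta_J\in\mathbb Q^2$ be the mean of $\gamma'$ over $J$ minus its mean over $J^-$. There is an absolute constant $C_0$ such that
$$\sum_{J\subset I}|J|\,|\delta_J|^2\le C_0|I|\quad\text{for every dyadic }I.\tag{10}$$

Indeed, put $\psi_J=|J|^{-1/2}(1_J-1_{J^-})$. If $|J'|\le|J|$, then $|\langle\psi_J,\psi_{J'}\rangle|\le2(|J'|/|J|)^{1/2}$. This product vanishes unless the left end of $J'$ is one of the three jump points of $\psi_J$. Each row of the Gram matrix thus has at most three nonzero entries per scale, and the absolute row sums are uniformly bounded. Hence $(\psi_J)$ satisfies a Bessel inequality. Applying it to $\gamma'1_{I^-\cup I}$ gives (10).

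*Step 2. Recording the turns.* For $\sigma\in\mathbb R$, let $J_k(\sigma)$ be the dyadic interval of length $2^k$ with $\sigma\in J_k(\sigma)^+$. Put $S_k(\sigma)=\sum_{j\le k}|\delta_{J_j(\sigma)}|^2$. If $|J|=2^k$, then (10), applied to $J$ and $J^+$, gives $\int_{J^+}S_k\le2C_0|J|$. Hence the set
$$E_J=\{\sigma\in J^+\mid S_k(\sigma)\le4C_0\}$$
has measure at least $|J|/2$. By construction, $\sum_J|\delta_J|^21_{E_J}\le4C_0$ everywhere.

Index the unit vectors of $\ell_p$ by $0$ and by the pairs $(J,a)$ with $a\in\mathbb Q^2$. For $t\ge0$ put
$$\tau_J(t)=\min\{|J|/2,\ |E_J\cap(-\infty,t]|\},\qquad U(\gamma,t)=te_0+\sum_J|\delta_J|^{2/p}\tau_J(t)\,e_{J,\delta_J}.$$
Then $U(\gamma,0)=0$, and $U(\gamma,t)$ depends only on the restriction of $\gamma$ to $[0,t]$. For $t<t'$,
$$\sum_J|\delta_J|^2|\tau_J(t')-\tau_J(t)|^p\le(t'-t)^{p-1}\sum_J|\delta_J|^2\,|E_J\cap[t,t']|\le4C_0(t'-t)^p.$$
Thus $U(\gamma,\cdot)$ is Lipschitz with constant $L=(1+4C_0)^{1/p}$.

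Define the graph of $G$ as the closure of the set of all pairs $(\gamma(t),U(\gamma,t))$. The pairs with rational $t$ are dense in it. Given such a pair, a point $y\in\mathbb R^2$, and $\varepsilon>0$, continue $\gamma$ after time $t$ through a sequence of rational points converging to $y$. This can be done with rational breakpoints and in total time at most $|y-\gamma(t)|+\varepsilon$. The corresponding values of $U$ form a Cauchy sequence. Its limit lies in $G(y)$, within distance $L(|y-\gamma(t)|+\varepsilon)$ of $U(\gamma,t)$. Hence $G$ is $L$-Lipschitz.

*Step 3. The record determines the past.* Fix $t\ge0$ and put $t_k=2^k(\lfloor t/2^k\rfloor-1)$. Then $0<t-t_k<2^{k+1}$ and $t_k-t_{k+1}\in\{2^k,2^{k+1}\}$. We claim that, if $\|U(\gamma,t)-U(\tilde\gamma,t)\|\le D$, then
$$|\gamma(t_k)-\tilde\gamma(t_k)|\le C\,2^k(D/2^k)^{p/2}\quad\text{for all }k\in\mathbb Z.\tag{11}$$
In this step $C$ denotes constants depending only on $p$.

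Let $|J|=2^k$ and $J\subset(-\infty,t_k)$. Then $J^+\subset(-\infty,t)$, so $\tau_J(t)=|J|/2$ for both paths. If $\delta_J\ne\tilde\delta_J$, the two turns are recorded in different coordinates, and $D^p\ge(|J|/2)^p(|\delta_J|^2+|\tilde\delta_J|^2)$. In any case,
$$|\delta_J-\tilde\delta_J|\le C(D/2^k)^{p/2}.\tag{12}$$

Let $\mu_J$ be the mean of $\gamma'-\tilde\gamma'$ over $J$. Let $\omega_k$ be the maximum of $|\mu_J|$ over the one or two dyadic intervals of length $2^k$ forming $[t_{k+1},t_k)$. Start from the dyadic interval of length $2^{k+1}$ ending at $t_{k+1}$, pass to its right half, and then make the one or two steps to the right which lead to $t_k$. By (12), each of these moves changes $\mu$ by at most $C(D/2^k)^{p/2}$. Hence
$$\omega_k\le\omega_{k+1}+C(D/2^k)^{p/2}.$$
For large $k$ we have $t_k<0$ and $\omega_k=0$. Therefore $\omega_k\le C(D/2^k)^{p/2}$ for all $k$. The left-hand side of (11) is at most $\sum_{j\ge k}2^{j+1}\omega_j$. Since $p>2$, summing the geometric series gives (11).

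*Step 4. Absence of affine approximations.* Fix $\kappa$. Let $\varepsilon=1/M$ with $M\in\mathbb N$, and suppose that $\|A\|\le\kappa$ and $\Delta_\rho[G](y,x,A)\le\varepsilon\rho$. There is a unit vector $w\in\mathbb R^2$ for which the $e_0$-coordinate of $Aw$ is zero. For $i=0,\dots,M$ put $v_i=i\varepsilon\rho w$, and choose $(\gamma_i,s_i)$ with
$$|\gamma_i(s_i)-y-v_i|\le\varepsilon\rho,\qquad\|U(\gamma_i,s_i)-x-Av_i\|\le2\varepsilon\rho.$$
Comparing the $e_0$-coordinates gives $|s_i-s_0|\le4\varepsilon\rho$. With $t=s_0$, it follows that
$$\|U(\gamma_{i+1},t)-U(\gamma_i,t)\|\le(\kappa+4+8L)\varepsilon\rho,\qquad|\gamma_M(t)-\gamma_0(t)|\ge(1-6\varepsilon)\rho.$$

Choose $k$ with $\rho/16<2^k\le\rho/8$. Each path moves by at most $\rho/4$ between the times $t_k$ and $t$. Adding the $M$ estimates (11) for consecutive paths, we obtain
$$(1/2-6\varepsilon)\rho\le|\gamma_M(t_k)-\gamma_0(t_k)|\le C(p,\kappa)\,\varepsilon^{p/2-1}\rho.$$
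This is impossible when $\varepsilon$ is small enough in terms of $p$ and $\kappa$. Hence $(\mathrm A_\kappa)$ fails. ■

The space $\ell_p$ is isometric to the range of a norm-one projection in $L_p[0,1]$, so the example works in the latter space too.

**Corollary 5.1.** *Let $1<p<\infty$, and let $X=\ell_p$ or $X=L_p[0,1]$. The conclusion of Theorem 1, with some finite constant in place of $c(m,K)$, holds for all $m$ and all closed-graph multifunctions $F:X\rightrightarrows\mathbb R^m$ if and only if $p\le2$.*

Two questions are not settled here. The proof of Theorem 2 gives no explicit value of $\delta$. It also remains open whether every Banach space in which Theorem 2 holds admits an equivalent norm satisfying (2).
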